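# Minimally Generalized Linear Interval Graph Patterns in Almost Quadratic Time

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A linear interval graph pattern is an interval graph in which some pairwise nonadjacent simplicial vertices stand for arbitrary interval graphs. Yamasaki and Shoudai showed that a minimally generalized linear pattern explaining a set $S$ of interval graphs, each with at most $n$ vertices, can be found in $O(|S|n^{4.5})$ time. We give a deterministic algorithm that takes $|S|n^{2+o(1)}$ time. Under the Orthogonal Vectors hypothesis, the exponent 2 cannot be lowered, even when $S$ consists of two graphs of bounded degree.

***key words:*** *interval graphs, graph structured patterns, modular decomposition, computational learning theory, fine-grained complexity*

## 1. Introduction

Interval graphs are the intersection graphs of intervals on a line. They model data such as overlapping DNA fragments and competing jobs. To describe what several such graphs have in common, Yamasaki and Shoudai [18] introduced *linear interval graph patterns*. A pattern $g$ contains variables, and its language $L(g)$ consists of the graphs obtained by replacing the variables with interval graphs. The pattern is *minimally generalized* for a finite set $S$ if $S\subseteq L(g)$ and no linear pattern $g'$ satisfies $S\subseteq L(g')\subsetneq L(g)$. Finding such a pattern is the central step in learning these languages from positive data [2], [15].

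Let $n_{\min}$ and $n_{\max}$ be the smallest and largest numbers of vertices of a graph in $S$, and let $m_{\max}$ be the largest number of edges. The main theorem of [18] finds a minimally generalized pattern in
$$O\bigl(|S|(n_{\min}^3n_{\max}^{1.5}+m_{\max})\bigr)$$
time. We know of no later improvement. That algorithm tests each refinement of its pattern from scratch. Even with almost-linear time bipartite matching [6], its analysis gives $|S|n^{4+o(1)}$ for graphs with $n$ vertices.

In this paper we find a minimally generalized pattern deterministically in
$$O\bigl(M+N\,n_{\min}^{1+o(1)}\bigr)$$
time, where $N$ and $M$ are the total numbers of vertices and edges in $S$ (Theorem 2). Under the Orthogonal Vectors hypothesis, no algorithm takes $O(n_{\max}n_{\min}^{1-\varepsilon})$ time for any fixed $\varepsilon>0$, even on two graphs of bounded degree (Theorem 3). Our algorithm builds the pattern in one depth-first pass and never undoes a choice. For each graph, it keeps track of all positions at which the next part of the pattern could still be placed.

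Among related works, Shoudai et al. [16] solved the corresponding problem for linear cograph patterns in polynomial time. Fernau et al. [8] related it, for string patterns, to the complexity of matching. On ordered terms our recursion reduces to the linear form of Plotkin's generalization [14]. Largest common subtrees of two unordered trees can be computed by weighted matching (see [7]), but combining the examples two at a time does not preserve minimality, as we show in Sect. 4.

We use bipartite matching under vertex arrivals as a subroutine. Bosek et al. [4] maintain such a matching in $O(|E|\sqrt{|V|})$ total time. Our subroutine applies the dual potential method and the data structure of van den Brand et al. [5], and its analysis is close to that of Li [11]. The gadget in our lower bound is adapted from Abboud et al. [1].

Section 2 defines patterns and represents them by trees. Section 3 treats matching. Section 4 contains the algorithm and the lower bound, and Sect. 5 concludes. Running times refer to a RAM with words of logarithmic length.

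## 2. Interval Graph Patterns

A vertex is *simplicial* if its neighbors form a clique, and *universal* if it is adjacent to all other vertices.

**Definition 1** ([18]): A *linear interval graph pattern*, or simply a *pattern*, is a nonempty interval graph with a distinguished set of pairwise nonadjacent simplicial vertices. These vertices are its *variables*, and the others are its *constants*. To *substitute* a graph for a vertex $h$, replace $h$ by that graph and join all the new vertices to the neighbors of $h$. The language $L(g)$ consists of all graphs obtained, up to isomorphism, by substituting nonempty interval graphs for all variables of $g$.

Since the variable labels of a linear pattern are distinct, we omit them. Isomorphisms of patterns, written $\cong$, preserve the set of variables. A nonempty interval graph is a pattern without variables. We write $*$ for the pattern consisting of one variable.

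A *module* is a vertex set such that each outside vertex is adjacent to all of it or to none of it. A graph is *prime* if it has at least four vertices and only trivial modules. We use the following results of Gallai [9].

- If a graph with at least two vertices and its complement are both connected, then its maximal proper modules partition its vertices, and the quotient is prime.
- If nonempty graphs are substituted for the vertices of a prime graph, then the result and its complement are connected, and the substituted graphs are its maximal proper modules.
- A prime comparability graph has exactly two transitive orientations.

The maximal cliques of an interval graph can be ordered so that those containing any given vertex are consecutive. For a prime interval graph $Q$, this order is unique up to reversal (see also [10]). Indeed, the order induces a transitive orientation of the complement of $Q$, which is prime. The orientation determines the order, because for any two maximal cliques some vertex of the first is nonadjacent to some vertex of the second.

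Two adjacent simplicial vertices would form a module of $Q$. Hence the simplicial vertices of $Q$ lie in distinct maximal cliques, one clique each. The first and last cliques both contain one. If we list these vertices as $v_1,\dots,v_r$ along the order, every automorphism of $Q$ either fixes or reverses the list.

**Definition 2:** There are three kinds of *symbols*.

1. The symbol $\bullet$ has arity 0 and denotes a single constant.
2. The symbol $\mathrm{cone}$ has arity 1. The pattern $\mathrm{cone}(g)$ is $g$ with an additional universal constant.
3. A *skeleton* $f$ is a prime interval graph with positive integer weights on its nonsimplicial vertices. For each isomorphism class we fix one representative and one of its two lists $v_1,\dots,v_r$. The pattern $f(g_1,\dots,g_r)$ is obtained by substituting $g_j$ for $v_j$, and a clique of $w$ constants for each vertex of weight $w$. We call $f$ *reversible* if a weight-preserving automorphism reverses the list.

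For $p\ge2$ and connected patterns $g_1,\dots,g_p$, we write $\oplus(g_1,\dots,g_p)$ for their disjoint union.

These operations produce patterns. For a skeleton, represent the graph by intervals along its clique order, stretch the position of the clique containing $v_j$ to a segment, and place a representation of $g_j$ in that segment. The variables remain simplicial and pairwise nonadjacent.

**Lemma 1:** Every pattern has exactly one of the forms $*$, $\oplus(g_1,\dots,g_p)$, and $f(g_1,\dots,g_r)$ with $f$ a symbol. The symbol is unique. The arguments are unique up to isomorphism, apart from permutation under $\oplus$ and reversal under a reversible symbol.

*Proof.* This is clear if the pattern $g$ has one vertex or is disconnected, so assume neither.

Suppose that the complement of $g$ is disconnected. Then $g$ is a join of two graphs. One of them is complete, since interval graphs have no induced 4-cycle. Thus $g$ has a universal vertex. If that vertex is a variable, then $g$ is complete and its other vertices are universal constants. Any two universal constants are exchanged by an automorphism. Hence $g=\mathrm{cone}(g_1)$ for a unique $g_1$.

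Otherwise, $g$ has a unique prime quotient. The quotient is isomorphic to an induced subgraph of $g$, so it is an interval graph. A module that corresponds to a nonsimplicial vertex has two nonadjacent outside neighbors. It therefore contains no variable, and it is a clique because there is no induced 4-cycle. This determines the skeleton. The remaining modules are the arguments, and their order is determined up to an automorphism of the skeleton. □

Applying Lemma 1 recursively represents a pattern by a tree. This is a variant of the labeled PQ-trees of [12], [18], with $\oplus$ in the role of P-nodes and skeletons in the role of Q-nodes. We identify a node with the pattern represented by its subtree. The *type* of a node is $*$, $\oplus$, or its symbol, and $ch(b)$ is the number of children of a node $b$. By induction, the tree of a pattern with $n$ vertices has fewer than $2n$ nodes.

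A *reading* of a node whose type is a symbol is its list of children. If the symbol is reversible, the reversed list is a second reading.

**Lemma 2:** The trees of all graphs in $S$ can be computed in $O(N+M)$ time, with the types encoded by integers of size $O(N)$ and the reversible symbols marked.

*Proof.* Compute the modular decompositions in linear time [13]. A parallel node becomes $\oplus$. A series node has at most one child with more than one vertex, and becomes a chain of cones.

For each prime quotient, compute a clique order in linear time [3]. Describe each vertex by its first clique, its last clique, and its weight, using weight 0 for simplicial vertices. Sort these triples, once for each of the two clique orders. The lexicographically smaller list is a canonical code for the skeleton, and the skeleton is reversible exactly when the two lists are equal. The quotients have total size $O(N+M)$ and the codes have total length $O(N)$. Radix sorting the codes assigns the integers. □

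## 3. Interval Graph Pattern Matching

We first describe membership and inclusion of languages in terms of trees.

**Definition 3:** A pattern $t$ *matches* a pattern $b$, written $t\succeq b$, if one of the following holds.

1. $t=*$.
2. $t=f(t_1,\dots,t_r)$, and $b$ has type $f$ and a reading $(b_1,\dots,b_r)$ with $t_j\succeq b_j$ for all $j$.
3. $t=\oplus(t_1,\dots,t_p)$, $b$ has type $\oplus$, and there is an injection $\iota$ from $\{1,\dots,p\}$ to the children of $b$ with $t_j\succeq\iota(j)$ for all $j$. If no $t_j$ is $*$, we also require $ch(b)=p$.

Note that only $*$ matches $*$. Let $\|t\|$ be the number of variables of $t$ plus twice the number of constants. Let $t[Z]$ be the result of substituting a graph $Z$ for every variable of $t$.

**Lemma 3:** Let $t$ and $t'$ be patterns.

- (a) The relation $\succeq$ is transitive. If $t\succeq t'$, then $\|t\|\le\|t'\|$, with equality only if $t\cong t'$.
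- (b) An interval graph $G$ belongs to $L(t)$ if and only if $t\succeq G$.
- (c) Let $Z$ be a path on at least four vertices whose type does not occur in the tree of $t$. If $t\succeq t'[Z]$, then $t\succeq t'$.
- (d) $L(t')\subseteq L(t)$ if and only if $t\succeq t'$.

*Proof.* We prove (a)–(c) by induction on $t$.

(a) For transitivity, compose the readings or the injections. Only the last condition in Definition 3 needs attention. Suppose that $t\succeq t'\succeq b$ and that $t$ has type $\oplus$ and no child $*$. Then $ch(t')=ch(t)$ and $t'$ has no child $*$, so $ch(b)=ch(t)$.

For the inequality, $*$ is the only pattern with $\|\cdot\|=1$. Moreover, $\|\cdot\|$ is the sum of its values on the children plus a number that depends only on the type.

(b) The language of $f(t_1,\dots,t_r)$ consists of the graphs $f(G_1,\dots,G_r)$ with $G_j\in L(t_j)$. Lemma 1 now gives case 2 of Definition 3. The language of $\oplus(t_1,\dots,t_p)$ consists of the disjoint unions of graphs $G_j\in L(t_j)$. If $t_j\ne*$, its type is a symbol and $G_j$ is a single component. If $t_j=*$, then $G_j$ may be any nonempty union of components. This gives case 3.

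(c) Since $Z$ is connected, the tree of $t'[Z]$ is the tree of $t'$ with each leaf $*$ replaced by the tree of $Z$. If $t'=*$, then $t\succeq Z$ forces $t=*$. If neither pattern is $*$, use the same reading or injection and apply induction to the children.

(d) If $t\succeq t'$, the inclusion follows from (a) and (b). Conversely, paths on at least four vertices are prime and have distinct types, so there is a path $Z$ as in (c). The inclusion gives $t'[Z]\in L(t)$. Apply (b) and (c). □

Our algorithm chooses the children of a $\oplus$-node one after another. Before each choice it needs to know which components of an example can still be left unused.

**Definition 4:** In the *online matching problem* with parameters $p\le q$, a bipartite graph $\Gamma$ starts with $q$ right vertices and no left vertices. A matching is *full* if it covers all left vertices. A right vertex is *available* if some full matching misses it.

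At most $p$ left vertices arrive one at a time. Each is adjacent to a nonempty set of currently available vertices. After each arrival, the available vertices must be listed, and the next arrival may depend on the list.

A full matching always exists in this problem. We solve it with the following data structure. Here $\partial X$ is the set of edges with exactly one end in $X$, and a vector evaluated on a set means the sum of its entries there.

**Theorem 1** ([5, Definition 5.2 and Theorem 5.4], in the form given in [11, Definition 7 and Theorem 8]): Consider an undirected graph with at most $m$ vertices and $m$ edges, and with capacities $c_e$ between $m^{-O(1)}$ and $m^{O(1)}$. Let $\xi$ be a vector on the vertices with sum zero and entries bounded by $m^{O(1)}$. Let $y$ be another vector on the vertices, and let $\delta>0$. For some $\alpha=m^{o(1)}$, $\alpha\ge1$, there is a deterministic data structure with the following properties.

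- It supports inserting or deleting an edge, transferring an amount between two entries of $\xi$, and reading an entry of $y$.
- It maintains numbers $\gamma\le0$ and $\nu>0$ and an implicit vertex set $X$ such that
$$\gamma=\xi(X),\qquad c(\partial X)\le\nu,\qquad \frac\gamma\nu\le\frac1\alpha\min_{\partial Y\ne\emptyset}\frac{\xi(Y)}{c(\partial Y)}.$$
- For $0<\eta\le1/\nu$, the operation $\mathrm{Toggle}(\eta)$ adds $\eta$ to $y$ on $X$ and reports a set of edges. This set includes every $e=uv$ for which $c_e(y(u)-y(v))$ has changed by at least $\delta$ since $e$ was inserted or last reported.

Initialization takes $m^{1+o(1)}$ time. Each operation and each reported edge takes $m^{o(1)}$ amortized time. In total, $\tau$ toggles report at most $m^{o(1)}\tau/\delta$ edges.

**Lemma 4:** The online matching problem can be solved deterministically in $O(pq)+p^{2+o(1)}$ total time.

*Proof.* Call a nonempty set $A$ of left vertices *tight* if its neighborhood satisfies $|N_\Gamma(A)|=|A|$. By Hall's theorem for $\Gamma-w$, a right vertex $w$ is unavailable exactly when it is a neighbor of a tight set.

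A left vertex of degree greater than $p$ lies in no tight set, so we ignore it. At most $p^2$ edges remain. We keep $p^2$ right vertices and assign them to the actual right vertices as these first receive an edge. Reading the arrivals and writing the lists takes $O(pq)$ time.

Every full matching, now or later, matches a tight set $A$ onto $N_\Gamma(A)$. We may therefore delete $A\cup N_\Gamma(A)$ and mark $N_\Gamma(A)$ unavailable, without changing any other answer. It suffices to delete tight sets after each arrival until none remains.

*Prices.* Let $U$ and $W$ be the current sets of left and right vertices. Add an auxiliary vertex $o$, adjacent to all of $W$, which takes no part in matchings. Put $m=16p^2$.

Each vertex has a price $\pi$. An edge $e=uw$, where $u\in U\cup\{o\}$ and $w\in W$, has *slack* $s_e=\pi(w)-\pi(u)$. Initially $\pi(o)=0$ and $\pi=1$ on $W$. Define
$$\Lambda=\sum_{w\in W}(\pi(w)-\pi(o))-\sum_{u\in U}(\pi(u)-\pi(o)),$$
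$$\Psi=\Lambda+\sum_e\varphi(s_e),\qquad \varphi(s)=\frac1s+\ln\frac{m^4}{s}.$$
For every full matching $\mu$,
$$\Lambda=\sum_{e\in\mu}s_e+\sum_{w\text{ missed by }\mu}s_{ow}.\tag{1}$$

Let $\kappa(s)=-\varphi'(s)=1/s+1/s^2$. We run Theorem 1 on this graph with $\delta=1/(20\alpha)$. The price of a vertex is its entry in $y$ plus an offset fixed on arrival. Let $\bar s_e$ be the slack of $e$ when it was last inserted. Its capacity is a rounded value with
$$\kappa(\bar s_e)\le c_e\le(1+\delta)\kappa(\bar s_e).$$
We maintain
$$\xi=\sum_{w\in W}(\mathbf 1_w-\mathbf 1_o)-\sum_{u\in U}(\mathbf 1_u-\mathbf 1_o)-\sum_{e=uw}c_e(\mathbf 1_w-\mathbf 1_u).$$
Vertices that have been deleted or have not yet arrived are isolated and have $\xi=0$.

*Processing an arrival.* Give the new vertex a price one less than the lowest price of its neighbors, and insert its edges. Then repeat the following steps while $W\neq\emptyset$ and $\gamma/\nu\le-1/\alpha$.

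1. Call $\mathrm{Toggle}(\eta)$, where $\eta$ is a power of two in $[\delta/(2\nu),\delta/\nu]$.
2. Delete and reinsert every reported edge, renewing $\bar s_e$, $c_e$ and $\xi$.
3. While some $w\in W$ has $\bar s_{ow}>m^3$, delete the set $Y$ of vertices reachable from $w$ by the following moves. From $U$, follow any edge. From $W$, follow any edge to $U$ of slack at most $m^2$.

Suppose that a tight set $A$ exists, and put $Y=A\cup N_\Gamma(A)$. Then $\partial Y$ contains an edge to $o$, and every edge of $\partial Y$ has its right end in $Y$. Hence $\xi(Y)=-c(\partial Y)$, and so $\gamma/\nu\le-1/\alpha$. Thus no tight set remains when the loop stops.

*Invariant.* We show by induction that
$$0<s_e\le m^4\ \text{ for all }e,\qquad \Psi\le m^2.\tag{2}$$
By (1), these conditions make all terms of $\Psi$ nonnegative. They therefore imply $0\le\Lambda\le m^2$ and $s_e\ge m^{-2}$. Before every arrival or toggle, Steps 2 and 3 ensure that
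$$|s_e-\bar s_e|\le\delta/c_e\le\delta\bar s_e,\qquad s_{ow}\le2m^3.$$

Initially $\Psi=p^2(2+4\ln m)$. An arrival creates slacks between $1$ and $2m^3+1$. It increases $\Lambda$ by less than 1, and each new edge contributes at most $1+4\ln m$. The initial value and all increases due to arrivals thus sum to at most
$$2p^2(2+4\ln m)\le m^2.\tag{3}$$
It remains to check that the loop preserves the bounds on the slacks and does not increase $\Psi$.

*A toggle.* Only edges in $\partial X$ change their slack. Such an edge has $c_e\le\nu$, so its slack changes by $\eta\le\delta/c_e\le\delta\bar s_e$. Every intermediate value $s$ is therefore within $2\delta\bar s_e$ of $\bar s_e$, and is positive. Since $\delta\le1/20$,
$$1-5\delta\le\frac1{(1+2\delta)^2(1+\delta)}\le\frac{\kappa(s)}{c_e}\le\frac1{(1-2\delta)^2}\le1+5\delta.$$
Integrating along the change, we find that $\Psi$ changes by at most
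$$\eta\,\xi(X)+5\delta\eta\,c(\partial X)\le-\frac{\eta\nu}{\alpha}+\frac{\eta\nu}{4\alpha}\le-\frac{3\delta}{8\alpha}.\tag{4}$$

Before the toggle, $\pi(o)-\pi(u)$ is less than the slack of the matching edge at $u\in U$, which is at most $\Lambda$ by (1). Thus $s_{uw}=s_{ow}+\pi(o)-\pi(u)\le3m^3$. The toggle at most doubles a slack, so all slacks remain below $m^4$.

*A deletion.* In Step 3 the edge $ow$ has just been renewed, so $s_{ow}>m^3$. A move from $U$ raises the price, and a move from $W$ lowers it by at most $m^2$. A simple path contains at most $p$ moves of the second kind. Hence every $w'\in Y\cap W$ has
$$s_{ow'}>m^3-pm^2>m^2.$$

Fix a full matching $\mu$. By (1), it covers $w'$, and it does so by an edge of slack at most $m^2$. The partner of $w'$ therefore lies in $Y$, which gives $|Y\cap W|\le|Y\cap U|$. Also $N_\Gamma(Y\cap U)\subseteq Y\cap W$. By Hall's condition, $Y\cap U$ is tight and its neighborhood is $Y\cap W$.

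The deletion is thus legitimate. It removes only nonnegative terms from (1) and from $\sum_e\varphi(s_e)$, so $\Psi$ does not increase. This proves (2).

*Running time.* By (3), (4) and $\Psi\ge0$, there are $O(\alpha^2m\log m)$ toggles. They report $m^{1+o(1)}$ edges, each of which causes $O(1)$ operations. The starting vertices in Step 3 are found among the reported edges, and each search inspects only edges that it then deletes.

Finally, the numbers satisfy the bounds in Theorem 1. For capacities and $\xi$ this follows from $m^{-2}\le s_e\le m^4$. At a toggle we have $\xi(X)<0$, so $X$ separates the connected graph on $U\cup W\cup\{o\}$. Hence $m^{-4}\le\nu\le\alpha|\gamma|\le m^{O(1)}$, and the step sizes and prices need only $O(\log m)$ bits. The total time for the loop is $m^{1+o(1)}=p^{2+o(1)}$. □

## 4. Minimally Generalized Linear Interval Graph Patterns

Let $S=\{G_1,\dots,G_k\}$ be a nonempty set of nonempty interval graphs.

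The graphs cannot simply be combined one at a time. Let $f$ be a nonreversible symbol of arity two, let $x,y,z$ be graphs of three different types, and put
$$G_1=\oplus(f(x,x),f(y,y)),\quad G_2=\oplus(f(x,y),f(y,x)),\quad G_3=\oplus(f(z,x),f(z,y)).$$
The pattern $\oplus(f(x,*),f(y,*))$ is minimally generalized for $G_1,G_2$. Generalizing it to cover $G_3$ gives $\oplus(f(*,*),f(*,*))$. However, the more specific pattern $\oplus(f(*,x),f(*,y))$ matches all three graphs.

We therefore treat all graphs together and solve a more general problem. The input is a nonempty set $C_i$ of nodes in the tree of each $G_i$. A pattern is *admissible* if it matches at least one member of every $C_i$.

**Procedure** $\mathrm{Build}(C_1,\dots,C_k)$

The procedure returns a pattern and a subset of each $C_i$.

1. If no type occurs in every $C_i$, return $*$ and the sets $C_i$. Otherwise choose such a type and discard all nodes of other types.

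2. If the type is a symbol $f$ of arity $r$, let $R_i$ be the set of readings of the nodes in $C_i$. For $j=1,\dots,r$:
   - (a) Let $D_i$ be the set of $j$-th entries of the readings in $R_i$.
   - (b) Let $(t_j,D'_1,\dots,D'_k)=\mathrm{Build}(D_1,\dots,D_k)$.
   - (c) Remove from $R_i$ every reading whose $j$-th entry is not in $D'_i$.

   Return $f(t_1,\dots,t_r)$ and, for each $i$, the nodes that still have a reading in $R_i$.

3. If the type is $\oplus$, put $p=\min_i\max_{b\in C_i}ch(b)$ and discard all nodes with fewer than $p$ children. For each remaining node $b$, start an online matching instance $\Gamma_b$ whose right vertices are the children of $b$. For $j=1,\dots,p$:
   - (a) Let $D_i$ be the set of available children of the nodes in $C_i$. If $j=p$, use only nodes with exactly $p$ children.
   - (b) If all $D_i$ are nonempty, let $(t_j,D'_1,\dots,D'_k)=\mathrm{Build}(D_1,\dots,D_k)$. Otherwise let $t_j=*$.
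   - (c) If $t_j=*$, return $\oplus(t_1,\dots,t_{j-1},*,\dots,*)$, with $p$ children in all, and the current sets $C_i$.
   - (d) Discard from $C_i$ every node with no child in $D'_i$. For each remaining $b\in C_i$, add to $\Gamma_b$ a left vertex $j$ adjacent to the children of $b$ in $D'_i$.

   Return $\oplus(t_1,\dots,t_p)$ and the current sets $C_i$.

The children of a $\oplus$-node are connected. Hence each $t_j$ in Step 3 is $*$ or has a symbol as its type, and the returned tree represents a pattern.

**Lemma 5:** Suppose that $\mathrm{Build}(C_1,\dots,C_k)$ returns $(t,C'_1,\dots,C'_k)$. Then:

- (i) $C'_i=\{b\in C_i\mid t\succeq b\}$, and this set is nonempty for every $i$.
- (ii) If $t'$ is admissible and $t\succeq t'$, then $t'\cong t$.

Here $C_i$ and admissibility refer to the input of the call.

*Proof.* We use induction on the largest height of a node in $C_1$.

*Step 1.* If the procedure returns here, (i) is clear. An admissible pattern other than $*$ would have a type that occurs in every $C_i$, which proves (ii).

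*Step 2.* By the induction hypothesis, after round $j$ the set $R_i$ is nonempty and consists of exactly those readings whose first $j$ entries are matched by $t_1,\dots,t_j$, respectively. This proves (i).

For (ii), write $t'=f(t'_1,\dots,t'_r)$ with $t_j\succeq t'_j$. For each $i$, some node of $C_i$ has a reading that is matched entry by entry by $t'_1,\dots,t'_r$. By transitivity, this reading is never removed. Thus $t'_j$ is admissible for the call in round $j$, and the induction hypothesis gives $t'_j\cong t_j$.

*Step 3.* A *$j$-placement* in a node $b$ is an injection $\iota$ from $\{1,\dots,j\}$ to the children of $b$ with $t_l\succeq\iota(l)$ for all $l\le j$. We claim that the following holds after $j$ completed rounds.

> The current set $C_i$ is nonempty. It consists of the input nodes of type $\oplus$ that have a $j$-placement and at least $p$ children, or exactly $p$ children if $j=p$. For each such node $b$, the $j$-placements are exactly the full matchings of $\Gamma_b$.

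For $j=0$ this follows from the choice of $p$. Consider round $j$ and a current node $b$, with $ch(b)=p$ if $j=p$. If $\iota$ is a $j$-placement in $b$, its first $j-1$ values form a full matching that misses $\iota(j)$. Thus $\iota(j)\in D_i$, and (i) for the recursive call gives $\iota(j)\in D'_i$. So $b$ is kept and $\iota$ is a full matching of the new $\Gamma_b$.

Conversely, every child of $b$ in $D'_i$ is available and is matched by $t_j$. It therefore extends some $(j-1)$-placement. Every full matching of the new $\Gamma_b$ is a $j$-placement, because each edge records a valid match. If $j=p$, nodes with more than $p$ children have no child in $D'_i$ and are discarded. Since $D'_i\ne\emptyset$, the claim follows. Together with Definition 3, it proves (i) at both return statements.

For (ii), write $t=\oplus(t_1,\dots,t_p)$, where $t_1,\dots,t_h\ne*$ and the other children are $*$. Choose input nodes $b_i\in C_i$ with $t'\succeq b_i$. Then
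$$p\le ch(t')\le\min_i ch(b_i)\le p.$$
Hence we can write $t'=\oplus(t'_1,\dots,t'_p)$ with $t_j\succeq t'_j$ for all $j$. Let $\iota_i$ be an injection witnessing $t'\succeq b_i$.

Consider a round $j$ that the procedure enters, and suppose that $t'_1,\dots,t'_j\ne*$. By transitivity, the first $j-1$ values of $\iota_i$ form a placement. By the claim, $b_i$ is still present and $\iota_i(j)$ is available. If $j=p$, then $t'$ has no child $*$, so $ch(b_i)=p$. In every case $\iota_i(j)\in D_i$. The recursive call is therefore made, and $t'_j$ is admissible for it. The induction hypothesis gives $t'_j\cong t_j$.

This applies to every $j\le h$, since only $*$ matches $*$. Suppose that some $t'_j$ with $j>h$ is not $*$. As $t_{h+1},\dots,t_p$ are all $*$, we may renumber so that $j=h+1$. The procedure enters round $h+1$, so the same argument gives $t'_{h+1}\cong t_{h+1}=*$, a contradiction. Thus $t'\cong t$. □

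**Lemma 6:** If each $C_i$ consists of the root of the tree of $G_i$, then $\mathrm{Build}$ takes $O(Nn_{\min}^{1+o(1)})$ time.

*Proof.* By Lemma 5(i), the output $t$ matches a graph with $n_{\min}$ vertices. It therefore has at most $n_{\min}$ vertices, and its tree has fewer than $2n_{\min}$ nodes. No result of a recursive call is thrown away, so distinct calls produce distinct nodes of this tree.

Consider a call that produces a node with $r$ children, and exclude its recursive calls. The input trees have fewer than $2N$ nodes in all. We store a reading as a node and a direction. With the type numbers from Lemma 2, Step 1 and each of the at most $r$ rounds take $O(N)$ time, apart from online matching.

In Step 3 we have $r=p\le ch(b)$ for every instance $\Gamma_b$, and $p\le n_{\min}$. By Lemma 4, this instance costs
$$O(p\,ch(b))+p^{2+o(1)}\le r\,ch(b)\,n_{\min}^{o(1)},$$
up to a constant factor. The numbers $ch(b)$ sum to less than $2N$. Hence the call costs $O((r+1)Nn_{\min}^{o(1)})$. Summing $r+1$ over the nodes of $t$ gives $O(n_{\min})$, and the bound follows. □

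**Theorem 2:** Let $S$ be a nonempty finite set of nonempty interval graphs with $N$ vertices and $M$ edges in total. A minimally generalized linear interval graph pattern explaining $S$ can be computed deterministically in
$$O\bigl(M+Nn_{\min}^{1+o(1)}\bigr)$$
time. In particular, $|S|n^{2+o(1)}$ time suffices if each graph has at most $n$ vertices.

*Proof.* Compute the trees by Lemma 2 and apply $\mathrm{Build}$ to their roots. Convert the returned tree to a graph pattern $t$ in $O(n_{\min}^2)$ time. Lemma 6 gives the total time bound.

By Lemmas 5(i) and 3(b), $S\subseteq L(t)$. Suppose that $S\subseteq L(t')\subseteq L(t)$. Then $t'$ is admissible, and $t\succeq t'$ by Lemma 3(d). Lemma 5(ii) gives $t'\cong t$. □

Theorem 1 can be avoided at some cost. In Lemma 4, after the vertices of degree greater than $p$ are ignored, one can maintain a full matching and find the available vertices by alternating-path searches in $O(p^2)$ time per arrival. The resulting elementary version of the algorithm takes $O(M+Nn_{\min}^2)$ time.

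We turn to the lower bound. The *Orthogonal Vectors problem* asks whether two sets $A,B\subseteq\{0,1\}^d$ of size $n$ contain $a\in A$ and $b\in B$ with $\sum_j a_jb_j=0$. The *Orthogonal Vectors hypothesis* states that there is no $\varepsilon>0$ for which this can be decided in $n^{2-\varepsilon}d^{O(1)}$ time. It follows from the Strong Exponential Time Hypothesis [17].

**Theorem 3:** Assume the Orthogonal Vectors hypothesis, and fix $0<\beta\le1$ and $0<\varepsilon\le1$. No algorithm finds a minimally generalized linear interval graph pattern in $O(n_{\max}n_{\min}^{1-\varepsilon})$ time. This holds even if $S$ consists of two graphs of maximum degree at most 7 with $n_{\min}\le n_{\max}^{\beta}$.

*Proof.* Let $A,B\subseteq\{0,1\}^d$ be nonempty, with $d\ge2$. Take a path $z_1,\dots,z_d$ and attach one leaf to each vertex. This is an interval graph. It is prime: a module with at least two vertices must contain some $z_j$, then its leaf, then the neighbors of $z_j$ on the path, and hence everything. Give $z_1$ weight 2 and every other $z_j$ weight 1. This defines a nonreversible skeleton $f$ of arity $d$.

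For a vector $a$, let $t_a$ have type $f$, with $j$-th argument $\bullet$ if $a_j=1$ and $*$ otherwise. For a vector $b$, let $F_b$ have type $f$, with $j$-th argument $\mathrm{cone}(\bullet)$ if $b_j=1$ and $\bullet$ otherwise. Then $t_a\succeq F_b$ exactly when $a$ and $b$ are orthogonal.

Let $t$ be the disjoint union of all $t_a$ for $a\in A$ and one isolated variable. Let $Z$ be the path on four vertices. The sample consists of the following two graphs:

- $G_1=t[Z]$;
- $G_2$, the disjoint union of all $F_b$ for $b\in B$, of $|A|-1$ additional copies of $F_{(0,\dots,0)}$, and of a positive number of isolated vertices.

Both graphs have maximum degree at most 7. Every $t_a$ matches the additional copies, but there is one copy too few, and no $t_a$ matches an isolated vertex. Hence $t\succeq G_2$ if and only if $A\times B$ contains an orthogonal pair.

Let $g$ be any minimally generalized pattern for $\{G_1,G_2\}$. Since $g\succeq G_2$, every symbol in the tree of $g$ occurs in the tree of $G_2$. The type of $Z$ does not occur there. Thus $g\succeq t[Z]$ implies $g\succeq t$, by Lemma 3(c).

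If $t\succeq G_2$, then $\{G_1,G_2\}\subseteq L(t)\subseteq L(g)$. Minimality gives $L(t)=L(g)$, and Lemma 3 gives $\|g\|=\|t\|$. Conversely, if $\|g\|=\|t\|$, then $g\cong t$ by Lemma 3(a), so $t\succeq G_2$. Counting the constants and variables of $g$ therefore decides whether an orthogonal pair exists.

Now let $|A|=|B|=n$. Split $A$ into $O(n^{1-\beta})$ blocks of size $O(n^\beta)$, and apply the construction to each block and $B$. Then $G_1$ has $O(n^\beta d)$ vertices. Add enough isolated vertices to $G_2$ to ensure $|V(G_2)|\ge|V(G_1)|^{1/\beta}$. This can be done with $|V(G_2)|=O(nd^{1/\beta})$. An algorithm with the stated running time would solve all blocks in
$$n^{1-\beta}\cdot n\cdot n^{\beta(1-\varepsilon)}d^{O(1)}=n^{2-\beta\varepsilon}d^{O(1)}$$
time, contrary to the hypothesis. □

## 5. Conclusions and Future Work

Theorem 2 reduces the time for finding a minimally generalized linear interval graph pattern from $O(|S|n^{4.5})$ to $|S|n^{2+o(1)}$. By Theorem 3, the exponent of $n$ is optimal under the Orthogonal Vectors hypothesis.

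The lower bound uses two graphs. It does not show that the full product $|S|n_{\min}n_{\max}$ is necessary when $|S|$ is large, and we leave that question open. It would also be useful to replace the factor $n_{\min}^{o(1)}$ by a polylogarithmic one with a simpler data structure.
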